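# Refreshed Weighted SFT for KL-Regularized RLVR with Stochastic Tools: Horizon-Free Gaps, Minimax Affine Weights, and the Exponential Cost of Boltzmann Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann-weighted supervised fine-tuning (BOLT) recovers the optimizer of KL-regularized reinforcement learning with verifiable rewards (RLVR) when the policy controls the whole rollout. One round is then as good as $K$ rounds at $K$ times the temperature. Stochastic tools break both facts. This paper determines how close $K$ rounds of sampling and weighted fitting can come to the regularized optimum, and which weight they should use. For rewards in $[0,1]$ and KL coefficient $\beta$, the affine weight $1+r/(\beta K)$ has value gap $O(\min\{1,\,1/(\beta K),\,1/(\beta^3K^2)\})$ in every finite environment, regardless of horizon or reference coverage. A matching lower bound holds even for schemes that know the environment, replay earlier batches, and weight failed rollouts arbitrarily. When $\beta^2K\to0$, the optimal gap is $(1+o(1))[1-\beta K\log(1+1/(\beta K))]$. Boltzmann weights can be exponentially worse. Their one-shot worst-case gap is $\frac\beta2e^{1/(2\beta)}+O(1)$ as $\beta\to0$, and for each fixed $K$ its order is $\beta\exp((1-2^{-K})/(\beta K))$. All results concern exact population fits.

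## 1 Introduction

Weighted supervised fine-tuning (SFT) allows RLVR to run in a few large batches: generate rollouts, score them, and fit. Shu et al. [1] identify the weight that makes this procedure faithful to the KL-regularized objective. Under reference sampling it must be proportional to $e^{r/\beta}$. They also show that refreshing the sampler $K$ times, with weight $e^{r/(\beta K)}$ in each round, reaches the same policy [1, Theorems 4 and 11]. Refresh therefore helps only with finite-sample effects such as coverage.

Batching is most attractive when rollouts call tools or act in changing environments, and these settings are part of the motivation in [1]. They fall outside its theory, however, and the multi-turn extension DRIFT assumes deterministic feedback [2]. A reward weight favors lucky tool outputs along with good actions, while the fitted policy can reproduce only the actions. This optimism is well known [3–5]. It suggests a second role for refresh, present even with unlimited data: gentler weights select less luck per round. *How many refreshes does weighted SFT need to replace KL-regularized RLVR in a stochastic environment, and is the Boltzmann weight still the right one?*

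The main obstacle is the KL divergence of the final policy from the reference. Without environment randomness, it is at most $1/\beta$ for BOLT. With randomness, the policy can spend KL to reach a gamble, lose, and spend again. Section 3 controls this cost through one potential built from the value functions of all $K$ rounds. The resulting gap bound applies to any bounded weight normalized to be at least one, and it contains no parameter of the environment.

The bound points to the affine weight $1+r/(\beta K)$ (Section 4). A change-of-measure argument shows that no outcome-weighted scheme improves on it by more than a universal factor, and that its leading constant is optimal when $\beta^2K\to0$ (Section 5). The same tools determine the worst case of BOLT. It has the optimal order once $K\ge1/\beta$, but with few rounds it can be exponentially worse than leaving the reference policy unchanged (Section 6).

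## 2 Tool-Using RLVR and Weighted-Likelihood Induced Policies

The comparison is between two policies: the optimizer of the regularized objective, and the policy produced by repeated weighted fitting.

### 2.1 The Policy Controls Only Part of the Rollout

Fix a prompt. All upper bounds below can be averaged over prompts. An *environment* is a finite tree of histories with root $o$. At a *decision node* $u$, a policy picks a child $v$ with probability $\pi(v\mid u)$. At a *chance node*, the child is drawn from a fixed law $T(v\mid u)$, which models a tool, a user, or a noisy verifier. Each leaf $\tau$ has a reward $r(\tau)\in[0,1]$. The environment also specifies a reference policy $\pi_0$. Both $T$ and $\pi_0$ are positive on their edges.

Let $P_\pi$ be the law of the leaf, and write $\mathrm{KL}(\pi\|\pi')$ for $\mathrm{KL}(P_\pi\|P_{\pi'})$. The objective is
$$J(\pi)=\mathbb E_\pi[r]-\beta\,\mathrm{KL}(\pi\|\pi_0).$$
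Throughout, $K\ge1$ is the number of rounds, and
$$t=\frac1\beta,\qquad \eta=\frac1{\beta K},\qquad h(z)=z-\log(1+z).$$

The optimizer is given by the standard soft Bellman recursion [3, 6]. Set $F(\tau)=t\,r(\tau)$ at leaves, $F(u)=\sum_vT(v\mid u)F(v)$ at chance nodes, and $F(u)=\log\sum_v\pi_0(v\mid u)e^{F(v)}$ at decision nodes. Then $\pi^*(v\mid u)=\pi_0(v\mid u)e^{F(v)-F(u)}$ satisfies
$$\mathrm{Gap}(\pi):=J(\pi^*)-J(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*).\tag{1}$$

### 2.2 Weighted SFT Induces a Luck Bonus

A weighted dataset is a finite measure $\nu$ on leaves. Let $\nu(u)$ be the mass of the leaves below $u$. SFT maximizes the $\nu$-weighted log-likelihood of the decisions, with environment outputs masked. Its solution, called the *fit* to $\nu$, is $\pi(v\mid u)=\nu(v)/\nu(u)$ wherever $\nu(u)>0$.

Let $w:[0,1]\to[1,\infty)$ be a bounded weight. *Refreshed $w$-weighted SFT* takes $\pi_{k+1}$ to be the fit to $w(r)P_{\pi_k}$. Equivalently,
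$$\pi_{k+1}(v\mid u)=\pi_k(v\mid u)\frac{V_k(v)}{V_k(u)},\qquad V_k(u)=\mathbb E_{\pi_k}[w(r)\mid u].\tag{2}$$
Rescaling $w$ does not change (2), so prompt normalizers can be dropped. Population BOLT with effective temperature $\beta$ is the case $w_{\rm B}(r)=e^{\eta r}$.

At a chance node define the *luck bonus*
$$\ell(u)=\sum_{k<K}\Big[\log V_k(u)-\sum_vT(v\mid u)\log V_k(v)\Big],$$
which is nonnegative by Jensen's inequality. Proposition 1 identifies the objective that $\pi_K$ actually maximizes (proof in Appendix A).

**Proposition 1 (Luck-Bonus Identity).** *Let $X(\tau)=K\log w(r(\tau))-t\,r(\tau)+\sum_u\ell(u)$, where the sum is over chance nodes on the path to $\tau$. For every policy $\pi$,*
$$tJ(\pi)+\mathbb E_\pi[X]=\sum_{k<K}\log V_k(o)-\mathrm{KL}(\pi\|\pi_K).\tag{3}$$

Thus $\pi_K$ is the regularized optimum for the reward $r+\beta X$. Boltzmann weights cancel the first two terms of $X$, which makes them exact when there are no chance nodes. The luck bonus remains, and it is collected at every tool call.

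## 3 Horizon-Free Replacement Theory

The bonus of round $k$ is defined through $\pi_k$, but it is collected along rollouts of $\pi_K$. Under $\pi_K$, the old value $V_k$ need not be a submartingale, because a later policy may enter states that an earlier one handled badly. Summing over the rounds restores this property.

For a function $f$ on nodes, let $\Delta f(u)=\mathbb E_{\pi_K}[f(v)\mid u]-f(u)$ be its one-step drift under the final policy. At a decision node, let $d_k(u)=\mathrm{KL}(\pi_K(\cdot\mid u)\|\pi_k(\cdot\mid u))$. Proofs for this section and the next are in Appendix B.

**Proposition 2 (All-Rounds Drift Inequality).** *Let $\kappa$ be continuously differentiable on $[1,\infty)$, with $z\kappa'(z)$ nonnegative and nondecreasing. For every decision node $u$ and every $k<K$,*
$$\sum_{j=k}^{K-1}\Delta[\kappa(V_j)](u)\ \ge\ V_k(u)\,\kappa'(V_k(u))\,d_k(u)\ \ge\ 0.$$

The choice $\kappa(z)=z$ bounds the KL divergence from the reference. The choice $\kappa(z)=z-1-\log z$ gives a bounded potential whose drift at chance nodes is exactly the luck bonus.

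**Theorem 3 (Horizon-Free Replacement Gap).** *Define*
$$\Lambda(w)=K\sup_{r\in[0,1]}\big[w(r)-1-\eta r\big]+K\sup_{r\in[0,1]}\big[\eta r-\log w(r)\big].$$
*In every environment, refreshed $w$-weighted SFT satisfies*
$$\mathrm{Gap}(\pi_K)\le\beta\,h(\Lambda(w))\tag{4}$$
*and*
$$\mathrm{KL}(\pi_K\|\pi_0)\le\sum_{k<K}\big(\mathbb E_{\pi_K}[w(r)]-\mathbb E_{\pi_k}[w(r)]\big).\tag{5}$$

**Remark.** The two terms of $\Lambda(w)$ have a simple reading when $w(0)=1$. The objective values a reward $r$ at $tr$ nats of KL. Weighted SFT values it at $K\log w(r)$ nats when it is reached deterministically, and at up to $K(w(r)-1)$ nats when it is reached through gambles. The first term measures possible overspending, and the second measures possible underspending.

## 4 Affine Weights for Refreshed Weighted Likelihood

Boltzmann weights set the underspending term to zero and leave $\Lambda(w_{\rm B})=K(e^\eta-1-\eta)$. Setting the overspending term to zero instead gives
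$$w_{\rm A}(r)=1+\frac{r}{\beta K},\qquad \Lambda_{\rm A}:=\Lambda(w_{\rm A})=K\,h(\eta).$$
The procedure is otherwise unchanged. Each round samples from the current policy, attaches the weight $w_{\rm A}(r)$, and fits the action tokens. It uses no critic and no reference log-probabilities.

**Corollary 4 (Affine-Weight Certificate).** *With weight $w_{\rm A}$, in every environment,*
$$\mathrm{Gap}(\pi_K)\le\beta h(\Lambda_{\rm A})\le\min\Big\{1-\beta K\log\Big(1+\frac1{\beta K}\Big),\ \frac1{8\beta^3K^2}\Big\}.$$
*Moreover, $J(\pi_K)\ge\frac1K\sum_{k<K}\mathbb E_{\pi_k}[r]\ge J(\pi_0)$.*

**Remark.** The last statement certifies the regularized value of the final policy by the mean reward of the training batches. In particular, affine weighting never does worse than the reference, even with one round.

## 5 Minimax Theory for Outcome Weighting

The remaining gap might seem removable by a better temperature schedule, by filtering, or by reusing old batches. The following class contains all three.

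A *$K$-round outcome-weighted scheme* takes $\pi_{k+1}$ to be a fit to a measure $\nu_k$, for $k=0,\dots,K-1$, subject to one condition:
$$\nu_k(\tau)=\sum_{j\le k}\lambda_{kj}P_{\pi_j}(\tau)\quad\text{whenever }r(\tau)=1,\qquad \lambda_{kj}\ge0,\quad\sum_j\lambda_{kj}>0.\tag{6}$$
Successful rollouts from the same batch thus share a weight. The measure $\nu_k$ is arbitrary on all other leaves, and every choice may depend on the environment. Nonnegative weights computed from the rewards of an i.i.d. group are included, since their conditional mean given one rollout depends only on that rollout's reward.

Every such scheme must overvalue uncertain routes to success. Proofs for this section are in Appendix C.

**Proposition 5 (Forced Optimism).** *Suppose the root is a decision node with a reward-one leaf $s$ as a child. Suppose a deterministic policy $\pi^+$, with leaf law $P^+$, avoids $s$ and earns reward one almost surely. On the support of $P^+$ define*
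$$A_\pi(\tau)=\log\frac{P_\pi(\tau)}{P^+(\tau)\,P_\pi(s)}.$$
*For every $K$-round outcome-weighted scheme and every probability law $\mu$ on that support,*
$$\mathbb E_\mu[A_{\pi_K}]\ge\mathbb E_\mu[A_{\pi_0}]-K\,\mathrm{KL}(\mu\|P^+).\tag{7}$$

Let $\mathcal G_{\rm A}$ and $\mathcal G_{\rm B}$ be the suprema of $\mathrm{Gap}(\pi_K)$ over environments for the weights $w_{\rm A}$ and $w_{\rm B}$. Let
$$\mathcal G_*=\sup_{\text{environments}}\ \inf_{\text{schemes}}\ \mathrm{Gap}(\pi_K).$$
Here the scheme is chosen after the environment. The usual minimax gap therefore lies between $\mathcal G_*$ and $\mathcal G_{\rm A}$.

**Theorem 6 (Minimax Optimality of Affine Weights).** *For all $\beta>0$ and $K\ge1$,*
$$\frac{\beta h(\Lambda_{\rm A})}{5000}\le\mathcal G_*\le\mathcal G_{\rm A}\le\beta h(\Lambda_{\rm A}).\tag{8}$$
*Along any sequence with $\beta^2K\to0$, both $\mathcal G_*$ and $\mathcal G_{\rm A}$ equal*
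$$(1+o(1))\Big[1-\beta K\log\Big(1+\frac1{\beta K}\Big)\Big].\tag{9}$$
*The lower bounds use only binary rewards.*

**Corollary 7 (Refresh Complexity).** *Up to universal constants,*
$$\mathcal G_*\asymp\mathcal G_{\rm A}\asymp\min\Big\{1,\ \frac1{\beta K},\ \frac1{\beta^3K^2}\Big\}.$$
*For $\epsilon$ below a universal constant, the number of rounds necessary and sufficient to guarantee gap $\epsilon$ is*
$$\Theta\Big(1+\min\Big\{\frac1{\beta\epsilon},\ \frac1{\beta^{3/2}\epsilon^{1/2}}\Big\}\Big).$$

**Remark.** The environment behind (9) offers a sure solution and an unreliable tool that can be retried. The reference tends to give up on the tool, so persistence costs KL. The optimum avoids this cost by shifting mass to the sure solution. Weighted SFT can make that shift only while the tool route still fails, and the same updates teach it to persist until the route stops failing.

## 6 One-Shot and Iterative BOLT with Stochastic Tools

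Theorem 3 allows an exponentially large gap for Boltzmann weights. Such gaps do occur, and a refined potential gives their exact exponent (proof in Appendix D).

**Theorem 8 (Worst-Case Gap of Boltzmann Weights).**

*(a) For $K=1$,*
$$\tfrac\beta2e^{1/(2\beta)}-\tfrac34-\tfrac\beta2\le\mathcal G_{\rm B}\le\tfrac\beta2e^{1/(2\beta)}+1.$$

*(b) For every $K$, with $C=\exp\big((1-2^{-K})/(\beta K)\big)$,*
$$\tfrac\beta2C-1-\tfrac\beta2\le\mathcal G_{\rm B}\le4K^3\beta C+1.$$

*(c) If $\beta^2K\to0$ and $K/\log(1/\beta)\to\infty$, then $\mathcal G_{\rm B}=(1+o(1))\big[\beta K(e^{1/(\beta K)}-1)-1\big]$.*

*(d) If $K\ge1/\beta$, then $\mathcal G_{\rm B}\asymp\mathcal G_*$.*

*The lower bounds in (a) and (b) also hold for the supremum of $J(\pi_0)-J(\pi_K)$.*

Table 1 compares the two weights.

**Table 1.** Worst-case gaps to leading order as $\beta\to0$.

| Rounds | Optimal, attained by affine weights | Boltzmann weights |
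|---|---|---|
| $K$ fixed | $1$ | $\Theta_K\big(\beta e^{(1-2^{-K})/(\beta K)}\big)$ |
| $\eta=1/(\beta K)$ fixed | $1-\log(1+\eta)/\eta$ | $(e^\eta-1)/\eta-1$ |
| $1/\beta\ll K\ll1/\beta^2$ | $1/(2\beta K)$ | $1/(2\beta K)$ |
| $K\gtrsim1/\beta^2$ | $\Theta(1/(\beta^3K^2))$ | $\Theta(1/(\beta^3K^2))$ |

**Remark.** At $\beta=0.04$, the one-shot worst-case gap exceeds $5000$ for Boltzmann weights and is below $0.75$ for affine weights. Gaps this large require long episodes. By (2), each decision of BOLT costs at most $1/\beta$ nats, so its gap is at most $1+H$ when episodes have at most $H$ decisions.

## 7 Related Work and Positioning

**Weighted SFT as a replacement for RL.** The replacement question and the iterates studied here come from Shu et al. [1]. Mu et al. [2] treat multi-turn interaction with deterministic feedback. Zhang [14] and Panaganti et al. [15] point out that a Boltzmann tilt of whole trajectories need not be realizable when observations are random. The results above quantify the resulting value loss for every $\beta$ and $K$.

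**Optimism and reward-weighted regression.** Levine [3] explains the risk-seeking behavior of exact control-as-inference, and Paster et al. [4] exhibit it for return conditioning. Karwowski and Douglas [5] show that retraining and lowering the temperature agree under deterministic dynamics and can differ under stochastic dynamics. Update (2) is classical reward-weighted regression [7, 8], and an affine weight is a shifted reward in that method. Monotone improvement and convergence to an unregularized optimum are known [5, 9], and Wang et al. [16] study convergence rates. Russo [10] characterizes one round of success conditioning as an exact $\chi^2$ trust-region step. The contribution here is a sharp comparison with the *regularized* optimum, which also determines the right shift.

**Regularization paths and mirror descent.** The closest result is that of Müller and Cayci [12, Theorem 3.9]. They show that entropy-regularized optima of a discounted MDP solve the natural policy gradient flow, which corresponds to the limit $K\to\infty$ here. Mirror-descent analyses such as [11] and [1, Proposition 13] bound the reward of the iterates using the KL divergence of a comparator. The regularized gap also requires the KL divergence of the last iterate, which Proposition 2 supplies. The step from bounded conditional means to an exponential moment in Appendix B follows the idea of Khas'minskii's lemma [17].

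## 8 Discussion and Scope

With stochastic tools, refresh removes a bias that more data cannot remove. Outcome weighting needs order $1/\beta$ rounds to guarantee a small constant gap, and affine weights achieve this. Boltzmann weights remain exact in deterministic environments, where affine weights generally are not. The advantage of affine weights is a worst-case one.

The analysis assumes exact population fits over unrestricted history-dependent policies, and it reports no experiments. Finite samples and restricted model classes add errors that are not bounded here. For $K\gtrsim1/\beta^2$, Theorem 6 determines the order of the gap but not its constant.

The lower bound is specific to condition (6). It does not cover methods that distinguish among the successes in a batch, for example through critics, token-level weights, or log-ratio penalties. Regularized natural policy gradient uses such information and converges linearly [13]. Theorem 6 shows that a faster worst-case rate requires leaving the class (6).

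## Appendix A. Induced-Policy Details

Three elementary facts are used throughout.

First, increments telescope. For any function $f$ on nodes, $\mathbb E_\pi[f(\tau)\mid u]-f(u)$ is the expected sum of the one-step drifts of $f$ under $\pi$, over the internal nodes visited from $u$ on.

Second, by the chain rule, $\mathrm{KL}(\pi\|\pi')$ is the expected sum under $\pi$ of the local divergences at the visited decision nodes.

Third, the formula $h(z)=\int_0^z\frac{x}{1+x}\,dx$ gives, for $z\ge0$ and $\theta\in[0,1]$,
$$\frac{z^2}{2(1+z)}\le h(z)\le\min\Big\{z,\frac{z^2}2\Big\},\qquad h(\theta z)\ge\theta^2h(z).\tag{10}$$

**Proof of (1).** The log-ratio $\log(P_{\pi^*}/P_{\pi_0})$ is the sum of the increments of $F$ along decision edges. The increments along chance edges have conditional mean zero. Hence $\mathbb E_\pi\log(P_{\pi^*}/P_{\pi_0})=t\,\mathbb E_\pi[r]-F(o)$, and $tJ(\pi)=F(o)-\mathrm{KL}(\pi\|\pi^*)$. ∎

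**Proof of Proposition 1.** Let $L=\sum_{k<K}\log V_k$. By (2), $\log(P_{\pi_K}/P_{\pi_0})$ is the sum of the increments of $L$ along decision edges. The drift of $L$ at a chance node is $-\ell(u)$, and $L(\tau)=K\log w(r(\tau))$. Therefore
$$\mathbb E_\pi\log\frac{P_{\pi_K}}{P_{\pi_0}}=\mathbb E_\pi[X+tr]-L(o).$$
The left side equals $\mathrm{KL}(\pi\|\pi_0)-\mathrm{KL}(\pi\|\pi_K)$. Rearranging gives (3). ∎

## Appendix B. Horizon-Free Replacement Proofs

**Proof of Proposition 2.** The standard improvement property $V_{j+1}\ge V_j$ holds at every node, by induction from the leaves. It is an equality at leaves and is preserved at chance nodes. At a decision node,
$$V_{j+1}(u)\ge\sum_v\pi_{j+1}(v\mid u)V_j(v)=\frac{\sum_v\pi_j(v\mid u)V_j(v)^2}{V_j(u)}\ge V_j(u).$$
So $m_j=V_j(u)\kappa'(V_j(u))$ is nonnegative and nondecreasing in $j$.

The map $x\mapsto\kappa(e^x)$ is convex. Its tangent inequality and (2) give
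$$\kappa(V_j(v))-\kappa(V_j(u))\ge m_j\log\frac{V_j(v)}{V_j(u)}=m_j\log\frac{\pi_{j+1}(v\mid u)}{\pi_j(v\mid u)}.$$
Under $\pi_K(\cdot\mid u)$, the right side has mean $m_j(d_j-d_{j+1})$. Since $d_K=0$, summation by parts yields
$$\sum_{j=k}^{K-1}m_j(d_j-d_{j+1})=m_kd_k+\sum_{j=k+1}^{K-1}(m_j-m_{j-1})d_j\ge m_kd_k.\qquad∎$$

**Proof of Theorem 3.** Unmarked expectations are under $\pi_K$.

*KL bound.* The function $\sum_{k<K}V_k$ has zero drift at chance nodes. By Proposition 2 with $\kappa(z)=z$, its drift at decision nodes is at least $V_0d_0\ge d_0$. Telescoping from the root gives (5).

*Conditional means.* Let $\varphi(z)=z-1-\log z$ and $\Phi=\sum_{k<K}\varphi(V_k)\ge0$. At chance nodes, $\Delta\Phi=\ell$. At decision nodes, $\Delta\Phi\ge0$ by Proposition 2, because $z\varphi'(z)=z-1$. So the expected luck bonus collected from any node $u$ on is at most $K\,\mathbb E[\varphi(w(r))\mid u]$.

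Write $\Lambda=\Lambda(w)$ and $a=K\sup_r[\eta r-\log w(r)]$. Extend $\ell$ by zero at decision nodes, and at leaves by
$$\ell(\tau)=K\log w(r(\tau))-t\,r(\tau)+a\ge0.$$
Let $Y_u$ be the sum of $\ell$ along the path from $u$ to the leaf, including both ends. Then $Y_o=X+a$, and $U(u)=\mathbb E[Y_u\mid u]$ satisfies
$$0\le U(u)\le K\,\mathbb E[w(r)-1-\eta r\mid u]+a\le\Lambda.$$

*Exponential moment.* The next step shows, by induction from the leaves, that
$$\mathbb E[e^{-Y_u}\mid u]\le1-\frac{U(u)}{1+\Lambda}.\tag{11}$$
At an internal node, $U$ has mean $U(u)-\ell(u)$ over the children. At a leaf, $U(u)-\ell(u)=0$. In both cases the left side of (11) is at most
$$e^{-\ell(u)}\,\frac{z+\ell(u)}{1+\Lambda},\qquad z=1+\Lambda-U(u)\ge1.$$
Since $z+\ell\le z(1+\ell)\le ze^{\ell}$, (11) follows.

*Value gap.* Apply (3) to $\pi^*$ and $\pi_K$, and then use the Gibbs variational inequality and (11):
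$$\begin{aligned}t\,\mathrm{Gap}(\pi_K)&=\mathbb E[Y_o]-\mathbb E_{\pi^*}[Y_o]-\mathrm{KL}(\pi^*\|\pi_K)\\&\le\mathbb E[Y_o]+\log\mathbb E[e^{-Y_o}]\le U(o)+\log\Big(1-\frac{U(o)}{1+\Lambda}\Big).\end{aligned}$$
The last expression increases in $U(o)\in[0,\Lambda]$ and equals $h(\Lambda)$ at the right endpoint. ∎

**Proof of Corollary 4.** The gap bounds follow from (4) and (10). For $w_{\rm A}$, inequality (5) reads
$$\beta\,\mathrm{KL}(\pi_K\|\pi_0)\le\mathbb E_{\pi_K}[r]-\frac1K\sum_{k<K}\mathbb E_{\pi_k}[r].$$
Finally, $\mathbb E_{\pi_k}[r]\ge\mathbb E_{\pi_0}[r]=J(\pi_0)$ because $V_k(o)\ge V_0(o)$. ∎

## Appendix C. Minimax Lower-Bound Proofs

**Proof of Proposition 5.** By (6) and induction, every $P_{\pi_k}$ and $\nu_k$ is positive on $s$ and on the support of $P^+$. For such a measure $\rho$, set
$$S(\rho)=\mathbb E_{\tau\sim\mu}\log\frac{\rho(\tau)}{\rho(s)}.$$

*Reweighting.* By (6), $\nu_k(\tau)/\nu_k(s)$ is a convex combination of the ratios $P_{\pi_j}(\tau)/P_{\pi_j}(s)$, with coefficients that do not depend on $\tau$. Concavity of the logarithm gives $S(\nu_k)\ge\min_{j\le k}S(P_{\pi_j})$.

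*Fitting.* Let $\nu^+$ be the leaf law of $\pi^+$ when chance moves are drawn with probabilities $\nu_k(v)/\nu_k(u)$ in place of $T$. It is a probability law on the support of $P^+$. Factoring $\nu_k(\tau)/\nu_k(o)$ into decision edges and chance edges gives
$$\frac{\nu_k(\tau)}{\nu_k(o)}=\frac{P_{\pi_{k+1}}(\tau)}{P^+(\tau)}\,\nu^+(\tau),\qquad\frac{\nu_k(s)}{\nu_k(o)}=P_{\pi_{k+1}}(s).$$
Hence
$$S(P_{\pi_{k+1}})-S(\nu_k)=\mathrm{KL}(\mu\|\nu^+)-\mathrm{KL}(\mu\|P^+)\ge-\mathrm{KL}(\mu\|P^+).$$

Induction now gives $S(P_{\pi_k})\ge S(P_{\pi_0})-k\,\mathrm{KL}(\mu\|P^+)$. Since $\mathbb E_\mu[A_\pi]-S(P_\pi)$ does not depend on $\pi$, this proves (7). ∎

The main construction is the *retry chain* with parameters $p\in(0,1)$, $c>0$ and $H\ge1$. At each of $H$ stages, the policy either quits with reward zero or tries. The reference tries with probability $q=e^{-pc}$. A try ends with reward one with probability $p$, and otherwise leads to the next stage. Stage $H+1$ is a leaf with reward one. Below, $\mathrm{kl}$ denotes the divergence between Bernoulli laws.

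**Proposition 9 (Retry-Chain Lower Bound).** *If $c>0$ and $\omega=Kh(c/K)-ce^{c-t}>0$, then*
$$\mathcal G_*\ge\beta\,h\big(\max\{\omega/2,\ \omega-1\}\big).$$

**Proof.** Let the root choose between a reward-one leaf $s$ and the retry chain. Let $\alpha_0,\alpha_K,\alpha^*$ be the probabilities of entering the chain under $\pi_0,\pi_K,\pi^*$. Put $\sigma=\operatorname{logit}\alpha_0$.

*The scheme.* Let $\pi^+$ enter and always try, and let $N$ be its number of tries. Then $A_{\pi_0}=\sigma-pcN$ and $A_{\pi_K}\le\operatorname{logit}\alpha_K$. Apply (7) with $\mu\propto P^+e^{A_{\pi_0}/K}$. Since $N$ is a geometric variable with parameter $p$, truncated at $H$,
$$\operatorname{logit}\alpha_K\ge\sigma+K\log\mathbb E_{P^+}[e^{-pcN/K}]\ge\sigma-K\log\Big(1+\frac{e^{pc/K}-1}p\Big).\tag{12}$$

*The optimum.* Let $f_i=F(\text{stage }i)-t$. Then $\operatorname{logit}\alpha^*=\sigma+f_1$, $f_{H+1}=0$, and $f_i=\Gamma(f_{i+1})$, where
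$$\Gamma(f)=\log\big((1-q)e^{-t}+qe^{(1-p)f}\big).$$
The map $\Gamma$ is increasing and $(1-p)$-Lipschitz. Put $\delta=ce^{c-t}$ and $z=\delta-c$. Using $1-q\le pc$,
$$e^{\Gamma(z)-z}=(1-q)e^{c-t-\delta}+e^{-p\delta}\le(1+p\delta)e^{-p\delta}\le1.$$
Thus $\Gamma(z)\le z$. Since $f_{H+1}\le z+c$, it follows that
$$f_1\le\delta-c+c(1-p)^H.\tag{13}$$

*The gap.* Fix $\omega'\in(0,\omega)$. By (12) and (13), for $p$ small and then $H$ large, every scheme has
$$\operatorname{logit}\alpha_K-\operatorname{logit}\alpha^*\ge\omega',$$
whatever the value of $\sigma$. Set $y=\omega'/(1-e^{-\omega'})$, so that $\max\{1+\omega'/2,\ \omega'\}\le y<1+\omega'$. Set $\theta=(y-1)/\omega'\in(0,1)$, and choose $\sigma$ so that $\operatorname{logit}\alpha^*=\operatorname{logit}\theta-\omega'$. Then $\alpha_K\ge\theta>\alpha^*$, and
$$\mathrm{KL}(\pi_K\|\pi^*)\ge\mathrm{kl}(\theta\|\alpha^*)=\theta\omega'+\log(1-\theta+\theta e^{-\omega'})=h(y-1).$$
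Apply (1) and let $\omega'\uparrow\omega$. ∎

**Proof of Theorem 6.** Affine weighting satisfies (6), so Corollary 4 gives the upper bounds. Write $\Lambda=\Lambda_{\rm A}$.

*Leading constant.* If $\beta^2K\to0$, then $t\to\infty$ and $\Lambda\ge t^2/(2(K+t))\to\infty$. Take $c=t-\log t$ in Proposition 9. By (10), $\omega\ge(c/t)^2\Lambda-1=(1-o(1))\Lambda$. Hence $\mathcal G_*\ge(1-o(1))\beta\Lambda$, and $\beta\Lambda$ is the bracket in (9).

*Lower bound in (8) when $\Lambda\ge4$.* Take $c=t/2$. Then $\omega\ge\Lambda/4-1/e\ge\Lambda/8$, so $\mathcal G_*\ge\beta h(\Lambda/16)\ge\beta h(\Lambda)/256$.

*Lower bound in (8) when $\Lambda\le4$.* Let the root choose between a reward-one leaf $s$ and a fair coin. Heads gives reward one. After tails, the policy either repairs, with reward one, or quits, with reward zero. The reference repairs with probability $1/(1+e^t)$. Put $g=\log((1+e^t)/2)\ge t/2$, and give the coin reference log-odds $g/2$ at the root. Then $F(\text{tails})=t-g$, and $\pi^*$ is uniform at both decision nodes.

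Let $\pi^+$ take the coin and repair. On its two leaves, heads and repair, $A_{\pi_0}-A_{\pi^*}$ equals $g/2$ and $-g/2$. Take $\mu$ proportional to $(e^{g/(2K)},e^{-g/(2K)})$. Then (7) gives
$$\mathbb E_\mu[A_{\pi_K}-A_{\pi^*}]\ge K\log\cosh\frac g{2K}\ge K\log\cosh\frac\eta4\ge\frac\Lambda{16}.$$
The last step uses (10) and $\log\cosh(z/2)\ge h(z)/4$. That inequality follows by comparing derivatives, since $\tanh x\ge x/(1+x)$ for $x\ge0$.

Let $\alpha$ and $\theta$ be the probabilities of the coin and of repair under $\pi_K$. The left side above equals $\operatorname{logit}\alpha+\mu(\text{repair})\log(2\theta)$, with $\mu(\text{repair})\le1/2$. Therefore
$$\frac\Lambda{16}\le\frac{2\alpha-1}{1-\alpha}+\Big|\theta-\frac12\Big|.\tag{14}$$
The chain rule and Pinsker's inequality give
$$\varepsilon:=\mathrm{KL}(\pi_K\|\pi^*)\ge2(\alpha-\tfrac12)^2+\alpha(\theta-\tfrac12)^2.$$
If $\varepsilon\le1/32$, then $\alpha\in[3/8,5/8]$, and the right side of (14) is at most $\frac{16}3\sqrt{\varepsilon/2}+\sqrt{8\varepsilon/3}\le6\sqrt\varepsilon$. So $\varepsilon\ge\Lambda^2/9216$. The same bound holds if $\varepsilon>1/32$, because $\Lambda\le4$. By (10), $\varepsilon\ge h(\Lambda)/4608$. ∎

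**Proof of Corollary 7.** By (10), $h(z)\asymp\min\{z,z^2\}$. Hence $\Lambda_{\rm A}\asymp\min\{t,t^2/K\}$ and $h(\Lambda_{\rm A})\asymp\min\{t,t^2/K,t^4/K^2\}$. Apply (8) and solve for $K$. ∎

## Appendix D. Boltzmann-Weight Proofs

This appendix proves Theorem 8. Put $M=e^\eta$ and $b=M-1$, so that $V_k\in[1,M]$. Let $D_k=\mathrm{KL}(\pi_K\|\pi_k)$. Since $J(\pi^*)\le1$ and rewards are nonnegative, $\mathrm{Gap}(\pi_K)\le1+\beta D_0$. At decision nodes, (2) gives
$$\Delta[\log V_k]=d_k-d_{k+1},\qquad\sum_v\frac{\pi_{k+1}(v\mid u)}{V_k(v)}=\frac1{V_k(u)}.\tag{15}$$

**Upper bound in (a).** Let $\gamma=\sqrt M$. Define $\kappa(z)=\sinh x-x$ with $x=\max\{\log(z/\gamma),0\}$. Then $z\kappa'(z)=\cosh x-1$, so Proposition 2 applies. Set
$$\psi(z)=\log z+\frac\gamma{2z}+\kappa(z).$$
This function is continuously differentiable. It has second derivative $(\gamma-z)/z^3$ for $z<\gamma$, and it equals $z/(2\gamma)+\log\gamma$ for $z\ge\gamma$. It is therefore convex, and $\psi(V_0)$ has nonnegative drift at chance nodes. At decision nodes its drift is at least $d_0$, by (15) and Proposition 2.

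On $[1,M]$, convexity gives $\psi\le\max\{\psi(1),\psi(M)\}=\gamma/2+\log\gamma$. Also $\psi\ge1+\log(\gamma/2)\ge\log\gamma$. Telescoping yields $D_0\le\gamma/2$.

**Upper bound in (b).** Fix $k<K$ and $\gamma>0$, and put $m=K-k$. Define
$$\kappa(z)=h\big((z/\gamma-1)_+\big),\qquad\chi(z)=-\log(2-1/z),$$
$$\Xi=\log V_k+\gamma\,\chi(V_k)+\sum_{j=k}^{K-1}\kappa(V_j).$$
The function $\kappa$ is convex, with $z\kappa'(z)=(z/\gamma-1)_+$ and with $\kappa''(z)=z^{-2}$ for $z>\gamma$. Also $\chi''(z)=(z-\frac12)^{-2}-z^{-2}\ge z^{-3}$. So $\log z+\gamma\chi(z)+\kappa(z)$ is convex on $[1,\infty)$, and $\Delta\Xi\ge0$ at chance nodes.

At a decision node, (15) shows that $(2-1/V_k(v))/(2-1/V_k(u))$ has mean one under $\pi_{k+1}$. The Gibbs variational inequality then gives $\Delta[\chi(V_k)]\ge-d_{k+1}$. Together with (15) and Proposition 2,
$$\Delta\Xi\ge d_k-(1+\gamma)d_{k+1}.$$
The values of $\Xi$ lie in an interval of length at most $\eta+\gamma+mM/\gamma$. Telescoping gives
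$$D_k\le D_{k+1}+\eta+\gamma(1+D_{k+1})+mM/\gamma.$$
Write $B_m=1+D_{K-m}$ and optimize over $\gamma$:
$$B_0=1,\qquad B_m\le B_{m-1}+\eta+2\sqrt{mMB_{m-1}}.$$
Since $\eta\le\sqrt M$, induction gives $B_m\le\big(1+\sum_{j=1}^m\sqrt j\big)^2M^{1-2^{-m}}$. Hence $D_0\le4K^3C$.

**BOLT on the retry chain.** Use the chain alone, with stage 1 as the root, and first let $H\to\infty$. The probability of advancing $i$ further stages is at most $(1-p)^i$, so dominated convergence applies. By induction on $k$, at every fixed stage the try probability of $\pi_k$ converges to a number $q_k$ and the success probability converges to $\rho_k$. These limits do not depend on the stage. They satisfy $q_0=q$ and
$$\rho_k=\frac{pq_k}{1-(1-p)q_k},\qquad1-q_{k+1}=\frac{1-q_k}{1+b\rho_k}.$$
The local divergences from $\pi_0$ are bounded uniformly in $H$. Hence $D_0\to\mathrm{kl}(q_K\|q_0)/(1-(1-p)q_K)$.

Now let $p\to0$. Then $(1-q_k)/p\to c_k$ and $\rho_k\to1/(1+c_k)$, where
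$$c_0=c,\qquad c_{k+1}=\frac{c_k(1+c_k)}{M+c_k}.$$
Also $\mathrm{kl}(q_K\|q_0)/p\to c-c_K-c_K\log(c/c_K)$. Since $J(\pi_0)\ge0$,
$$\mathcal G_{\rm B}\ge\sup\,[J(\pi_0)-J(\pi_K)]\ge\beta\,\frac{c-t-c_K-c_K\log(c/c_K)}{1+c_K}.\tag{16}$$

The map $c_k\mapsto c_{k+1}$ is an increasing bijection of $(0,\infty)$. So $c_K$ can be prescribed and the recursion run backward. With $z_m=c_{K-m}$, it takes the two equivalent forms
$$z_{m+1}-z_m=\frac{b\,z_{m+1}}{M+z_{m+1}},\qquad z_{m+1}^2=Mz_m+(z_m-1)z_{m+1}.\tag{17}$$
In particular $z_m$ increases, and $z_m\ge1$ implies $z_{m+1}\ge\sqrt{Mz_m}$.

**Lower bounds in (a) and (b).** Take $z_0=1$. Then $c=z_K\ge M^{1-2^{-K}}=C$. Since $c-\log c$ increases on $[1,\infty)$, the right side of (16) is at least $\frac\beta2(C-t-1-\log C)$. Now use $\log C\le t$ in general, and $\log C=t/2$ when $K=1$.

**Proof of (c).** Theorem 3 gives $\mathcal G_{\rm B}\le\beta\Lambda(w_{\rm B})=\beta(Kb-t)$, which is the stated bracket. For the lower bound, it suffices to treat subsequences on which either $\eta\to0$ or $\eta\ge\eta_0>0$.

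If $\eta\to0$, then $\Lambda(w_{\rm B})/\Lambda_{\rm A}\to1$. The claim follows from $\mathcal G_{\rm B}\ge\mathcal G_*$ and (9).

If $\eta\ge\eta_0$, then $b\ge\theta_0M$ with $\theta_0=1-e^{-\eta_0}$. Fix $\varepsilon\in(0,1)$ and take $z_0=\varepsilon$. By (17), the sequence passes through four phases.

1. Every increment is at least $\theta_0\varepsilon/2$, so $z_m$ reaches $1$ in boundedly many steps.
2. After $\lceil\log_2(1+\eta)\rceil$ further steps, $z_m\ge M/e$.
3. Increments are then at least $\theta_0M/4$, so $z_m$ reaches $M/\varepsilon$ in boundedly many more steps.
4. All later increments are at least $b/(1+\varepsilon)$.

The first three phases take $o(K)$ steps, because $\eta\le t$ and $K/\log t\to\infty$. Every increment is at most $b$. Hence
$$(1-o(1))\frac{Kb}{1+\varepsilon}\le c\le Kb+1.$$
Moreover, $\log(c/\varepsilon)=o(Kb)$ and $Kb-t\ge\big(1-\eta_0/(e^{\eta_0}-1)\big)Kb$. Substituting into (16) gives
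$$\mathcal G_{\rm B}\ge\big(1-O_{\eta_0}(\varepsilon)-o(1)\big)\,\beta(Kb-t).$$
Letting $\varepsilon\downarrow0$ proves the claim.

**Proof of (d).** For $\eta\le1$, one has $\Lambda(w_{\rm B})\le(e-2)K\eta^2\le3\Lambda_{\rm A}$. Theorem 3 and (10) give $\mathcal G_*\le\mathcal G_{\rm B}\le9\beta h(\Lambda_{\rm A})$, and (8) completes the proof. ∎
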